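\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Hidden Markov Mixture Autoregressive Models:\\
How Many Moments Survive When Every Regime Is Explosive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Markov mixture of scalar Gaussian autoregressions can have bounded moments even if every regime has a characteristic root of modulus at least $R>1$. We determine how many, when the order and the number of regimes are unrestricted. Over transition matrices with Doeblin coefficient at least a fixed $\delta>0$, the supremum of the orders of bounded moments is asymptotic to $\ell^{-1}\log(1/\ell)$ as $\ell=\log R\downarrow0$. The upper bound rests on a necessary condition for stability that involves neither the order nor the number of regimes. The lower bound rests on explicit autoregressions in which frequent switching damps the process. These also show that, for any fixed irreducible chain, the only obstruction to bounded moments of high order is, asymptotically, a long stay in a single regime. For mixtures with constant weights we find the answer up to absolute constant factors for every $R>1$.
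\end{abstract}

\section{Introduction}

The long run behavior of a linear Gaussian autoregression is settled by its characteristic roots. If they lie inside the unit circle, all moments are bounded, and if one lies outside, none is. Series with bursts and outliers call for models between these extremes, and mixtures of autoregressions supply them.

Building on the mixture transition distributions of Raftery \cite{Raftery} and of Le, Martin and Raftery \cite{LMR}, Wong and Li \cite{WL} introduced the mixture autoregressive (MAR) model, in which one of $K$ autoregressions is drawn independently at each time. In the hidden Markov mixture autoregressive model HM-MAR($K,p$) of Alizadeh and Rezakhah \cite{AR}, as in Hamilton's switching models \cite{Hamilton}, the choice is made by a Markov chain with transition matrix $P=(\pi_{ij})$. For order $p=1$, Alizadeh and Rezakhah bound the second moment under the main assumption
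\begin{equation}\label{lambda}
\max_i\sum_j\pi_{ij}r_j^2<1,
\end{equation}
where $r_j$ is the modulus of the root of regime $j$. They point out that some regimes may be explosive, and they propose extending the stability results to order $p$.

For $p=1$ some regime must be non-explosive. With a multidimensional state, stability of the regimes is neither necessary nor sufficient for stability of the mixture; see Francq and Zako\"{\i}an \cite{FZ}, Costa, Fragoso and Marques \cite{CFM}, and Basak and Lu \cite{BL}, who mix two unstable vector autoregressions into a stable one. For a given model, spectral criteria for the second moment are known \cite{FZ,CFM,Tai}. Following Kesten \cite{Kesten}, tail indices have been characterized for Markov switching models of order one \cite{Saporta} and for a class of random coefficient models of higher order \cite{KP}. These results describe one model at a time. They do not say how many moments are compatible with given explosive roots.

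That question asks for a lower bound on the $q$-radius of a family of matrices \cite{Protasov,OPJ} in terms of the individual spectral radii. Long runs of one regime give the classical bound: a bounded moment of order $q$ requires
\begin{equation}\label{trivial}
\pi_{kk}r_k^q\le1,\qquad k=1,\dots,K,
\end{equation}
where $r_k$ is now the largest root modulus of regime $k$. For $K$ equally likely independent regimes with $r_k\ge R$, this reads $R^q\le K$. It is sharp for vector autoregressions, and it says nothing as $K\to\infty$.

In this paper we find how far any extension of (\ref{lambda}) to order $p$ can go in high moments. First, for scalar autoregressions the factor $K$ can be replaced by a multiple of $1+q$. If all $r_k\ge R$ and the moment of order $q$ is bounded, then
\begin{equation}\label{introbound}
\delta(P)\,R^q\le C(1+q),\qquad \delta(P)=\sum_k\min_i\pi_{ik},
\end{equation}
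with an absolute constant $C$ (Theorem \ref{Tnec}). Second, for every irreducible $P$, condition (\ref{trivial}) with any fixed margin suffices for the existence of a model with the prescribed $r_k$ and a bounded $q$th moment, provided the numbers $|q\log r_k|$ are bounded and $q$ is large enough (Theorem \ref{Tcon}). For equal weights, $R^q=K/2$ is reached once $q$ is of order $K\log^6K$. Together these give the largest possible number of moments, with the exact leading constant, as $R\downarrow1$ (Theorem \ref{Tindex}). To our knowledge these results are new.

Some ingredients have precedents. Bounding the $q$-radius below by weighted averages of the matrices goes back to Barth\'elemy and Marx and to Ogura, Preciado and Jungers; see \cite{OPJ}. Arguments with omitted values of analytic functions are standard in simultaneous stabilization \cite{Blondel}. For the second moment, limits on stabilizing unstable poles through a single random channel are known in control theory \cite{Elia}.

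Section \ref{Smodel} describes the model. Section \ref{Sstab} contains the necessary condition, the construction and the resulting asymptotics. Section \ref{Sex} gives two examples and treats all $R>1$ for the MAR model. Section \ref{Ssum} discusses what remains open.

\section{Hidden Markov Mixture Autoregressive Model}\label{Smodel}

Let $\{Z_t\}$ be a stationary irreducible Markov chain on $\{1,\dots,K\}$ with transition matrix $P=(\pi_{ij})$. Let $\{\varepsilon_t\}$ be independent standard normal variables, independent of the chain. The HM-MAR($K,p$) process is
\begin{equation}\label{model}
Y_t=a_{0,Z_t}+\sum_{j=1}^pa_{j,Z_t}Y_{t-j}+\sigma_{Z_t}\varepsilon_t,\qquad t\ge1,
\end{equation}
with real coefficients, $\sigma_k>0$, and fixed initial values. Put $\nu_k=\min_i\pi_{ik}$, so that $\delta(P)=\sum_k\nu_k$ is the Doeblin coefficient. The MAR model is the case $\delta(P)=1$, and then the $\nu_k$ are the mixture weights.

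Let $A_k$ be the companion matrix with first row $(a_{1,k},\dots,a_{p,k})$ and ones below the diagonal, and let $r_k$ be its spectral radius. The nonzero eigenvalues of $A_k$ are the reciprocals of the zeros of
\[
f_k(z)=1-a_{1,k}z-\dots-a_{p,k}z^p.
\]
Regime $k$ is explosive if $r_k>1$.

\begin{Def}
For $q>0$, the model is $q$-stable if $\sup_tE|Y_t|^q<\infty$. Its moment index is the supremum of all such $q$, or zero if there is none.
\end{Def}

Norms are Euclidean, and $\ee=(1,0,\dots,0)'$. For a word $w=k_1\dots k_n$ write
\[
A_w=A_{k_n}\cdots A_{k_1},\qquad h(w)=\ee'A_w\ee,\qquad \nu(w)=\nu_{k_1}\cdots\nu_{k_n}.
\]
For the constant words $k^n$ we have $\sum_{n\ge0}h(k^n)z^n=1/f_k(z)$. Hence, for this or any other companion matrix,
\begin{equation}\label{radius}
\limsup_{n\to\infty}|\ee'A_k^n\ee|^{1/n}=r_k.
\end{equation}
The following lemma is standard.

\begin{Lem}\label{Lbasic}
(i) If the model is $q$-stable, then (\ref{trivial}) holds, and there is $M<\infty$ such that
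\begin{equation}\label{M}
\sum_{|w|=n}\nu(w)|h(w)|^q\le M\qquad\text{for all }n\ge0.
\end{equation}
(ii) If $\max_iE[\|A_{Z_1\dots Z_m}\|^q\mid Z_0=i]<1$ for some $m$, then the model is $q$-stable.
\end{Lem}

\begin{proof}
(i) The variable $Y_{n+1}$ is $\sigma_{Z_1}h(Z_2\dots Z_{n+1})\varepsilon_1$ plus a term that does not involve $\varepsilon_1$. For constants $u,s$ we have $E|u+s\varepsilon_1|^q\ge|s|^qE|\varepsilon_1|^q$. So $E|h(Z_1\dots Z_n)|^q$ is bounded in $n$. Each word $w$ has probability at least $\nu(w)$, which gives (\ref{M}). The word $k^n$ has probability $\Pr(Z_1=k)\pi_{kk}^{n-1}$, so (\ref{radius}) gives (\ref{trivial}).

(ii) By the Markov property, $E\|A_{Z_1\dots Z_n}\|^q$ decays geometrically. Iterate (\ref{model}), and apply Minkowski's inequality if $q\ge1$ or subadditivity of $x^q$ if $q<1$.
\end{proof}

\begin{Rem}
The proof of (i) also applies to a causal stationary solution with a finite moment of order $q$. Under (ii), the infinite moving average series converges in $L^q$ to such a solution. All the results below therefore hold equally for moments of the stationary law. When that law has a power tail, they concern its tail index.
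\end{Rem}

\section{Stability with Explosive Regimes}\label{Sstab}

In this section we first show that a stable model cannot give much weight to strongly explosive regimes. We then construct models that nearly attain this limit, and finally we compare the two bounds.

\subsection{A necessary condition}

Regimes whose explosive roots are close behave like a single regime, because some comparable reweighting of them has a root nearby. The next lemma expresses this. It needs no bound on the number of functions or on their size.

\begin{Lem}\label{Lzero}
Let $F_1,\dots,F_n$ be holomorphic in the unit disc, and suppose each $F_k$ has a zero $\omega_k$ with $|\omega_k|\le1/80$. For every probability vector $\beta$ there are $c_k\in[1/2,3/2]$ such that $\sum_kc_k\beta_kF_k$ has a zero in the unit disc.
\end{Lem}

\begin{proof}
Suppose not. Then $F=\sum_k\beta_kF_k$ has no zero. Put
\[
u_k=F_k/F,\qquad m(\omega)=\sum_k\beta_k|u_k(\omega)|\ge1,\qquad U_s=\sum_ks_k\beta_ku_k\quad(s\in[-1,1]^n).
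\]
By assumption $1+tU_s$ has no zero for $0<t\le1/2$, so $2+U_s$ omits $(-\infty,0]$. Its principal square root $G$ has positive real part. By the Schwarz lemma, $|G(\omega)|\le|G(0)|(1+|\omega|)/(1-|\omega|)$. Thus, for $|\omega|=1/3$,
\[
|2+U_s(\omega)|\le4|2+U_s(0)|\le12\,m(0).
\]
Using both $s$ and $-s$ gives $|U_s(\omega)|\le12\,m(0)$. Take for $s_k$ first the sign of $\operatorname{Re}u_k(\omega)$ and then the sign of $\operatorname{Im}u_k(\omega)$. This gives $m(\omega)\le24\,m(0)$ for $|\omega|=1/3$.

On the other hand, Cauchy's formula gives
\[
|u_k(0)|=|u_k(0)-u_k(\omega_k)|\le\frac{1/80}{1/3-1/80}\cdot\frac1{2\pi}\int_0^{2\pi}|u_k(e^{i\theta}/3)|\,d\theta.
\]
Averaging with the weights $\beta_k$, we obtain $m(0)\le\frac{72}{77}m(0)$, a contradiction.
\end{proof}

\begin{Theo}\label{Tnec}
If an HM-MAR($K,p$) model is $q$-stable, then for every $R>0$
\[
\sum_{k:\,r_k\ge R}\nu_k\le C_qR^{-q},\qquad
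C_q=\begin{cases}3,&0<q\le1,\\ 2\cdot10^5\,q,&q>1.\end{cases}
\]
In particular, (\ref{introbound}) holds if all $r_k\ge R$.
\end{Theo}

\begin{proof}
Let $S=\{k:r_k\ge R\}$.

\emph{The case $q>1$.} For $k\in S$ choose an eigenvalue $e^{\xi_k}$ of $A_k$ with $\operatorname{Re}\xi_k\ge\log R$ and $0\le\operatorname{Im}\xi_k\le\pi$. Cover this half strip by a grid of squares of side $1/(80q)$, starting at its lower left corner. The grid has $\lceil80\pi q\rceil\le253q$ rows. Assign each $k\in S$ to one square containing $\xi_k$.

Consider a square with center $\xi$. Let $B$ be the set of regimes assigned to it, and suppose $\nu_B=\sum_{k\in B}\nu_k>0$. Apply Lemma \ref{Lzero} to $F_k(\omega)=f_k(e^{-\xi-\omega/q})$ and $\beta_k=\nu_k/\nu_B$, and normalize the resulting weights. We obtain a probability vector $\alpha$ on $B$, with $\alpha_k\le3\nu_k/\nu_B$, such that the companion matrix $\bar A=\sum_k\alpha_kA_k$ has spectral radius at least $\exp(\operatorname{Re}\xi-1/q)$. By Jensen's inequality and (\ref{M}),
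\[
|\ee'\bar A^n\ee|^q=\Big|\sum_{w\in B^n}\alpha_{k_1}\cdots\alpha_{k_n}h(w)\Big|^q\le M(3/\nu_B)^n.
\]
Now (\ref{radius}), applied to $\bar A$, gives $\nu_B\le3e\exp(-q\operatorname{Re}\xi)$. Summing over the squares,
\[
\sum_{k\in S}\nu_k\le3e\cdot253q\,R^{-q}\sum_{j\ge0}e^{-(j+1/2)/80}\le3e\cdot253\cdot80\,qR^{-q}\le C_qR^{-q}.
\]

\emph{The case $q\le1$.} Jensen's inequality is no longer available. We use instead that the $A_k$ differ only in their first rows. For a word $v$ and letters $k,l$, this means
\begin{equation}\label{rankone}
(A_k-A_l)A_v\ee=D(v;k,l)\,\ee,\qquad D(v;k,l)=h(vk)-h(vl).
\end{equation}
Assume $m=\sum_{k\in S}\nu_k>0$, and let $W_1,W_2,\dots$ be independent letters with law $\beta_k=\nu_k/m$ on $S$. By (\ref{M}), $E|h(W_1\dots W_n)|^q\le Mm^{-n}$. For $s\ge1$ put
\[
u_s(k)=E|D(W_1\dots W_{s-1};k,W_s)|^q,\qquad \bar u_s=\sum_{k\in S}\beta_ku_s(k).
\]
Take $N$ triples $(v_i,k_i,l_i)$ with $|v_i|=s-1$, all letters being independent with law $\beta$. By (\ref{rankone}),
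\[
\prod_{i=1}^ND(v_i;k_i,l_i)=\ee'(A_{k_N}-A_{l_N})A_{v_N}\cdots(A_{k_1}-A_{l_1})A_{v_1}\ee.
\]
The right side is a signed sum of $2^N$ terms, each distributed as $h(W_1\dots W_{Ns})$. Hence $\bar u_s^{\,N}\le2^NMm^{-Ns}$, and letting $N\to\infty$ gives $\bar u_s\le2m^{-s}$.

Fix $0<x<m/3$. Then $\sum_s\bar u_sx^s<1$, so some $k\in S$ has $\theta=\sum_su_s(k)x^s<1$. Replacing the letters $W_s$ by $k$ one at a time and using (\ref{rankone}), we have
\[
h(k^n)=h(W_1\dots W_n)+\sum_{s=1}^nh(k^{n-s})\,D(W_1\dots W_{s-1};k,W_s).
\]
Therefore $|h(k^n)|^q\le Mm^{-n}+\sum_{s=1}^nu_s(k)|h(k^{n-s})|^q$. It follows that every partial sum of $\sum_n|h(k^n)|^qx^n$ is at most $3M/(2(1-\theta))$. By (\ref{radius}), $xR^q\le xr_k^q\le1$. Letting $x\uparrow m/3$ completes the proof.
\end{proof}

\subsection{Autoregressions that penalize switching}

We now give each regime its own frequency. Let $p>2K$ be prime and let $0<\eta<1$. Given positive numbers $r_1,\dots,r_K$, define
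\begin{equation}\label{coef}
a_{j,k}=r_k^{\,j}\Big[(1-\eta)\mathbf 1_{\{j=p\}}+\frac{2\eta}{p}\cos\frac{2\pi jk}{p}\Big],\qquad 1\le j\le p.
\end{equation}
When $r_k=1$, regime $k$ preserves the sinusoids of frequency $2\pi k/p$ and, for small $\eta$, damps the other frequencies.

Let $\Pi_k$ be the $p\times p$ matrix whose $(t,j)$ entry is $(2/p)\cos(2\pi k(t-j)/p)$. Since $K<p/2$, the matrices $\Pi_1,\dots,\Pi_K$ are orthogonal projections onto mutually orthogonal planes. Each of their rows has norm $\sqrt{2/p}$.

\begin{Lem}\label{Lcos}
If $v$ is in the range of $\Pi_k$ and $T\subseteq\{1,\dots,p\}$ has $n$ elements, then
\[
\frac{n^3-1}{4p^3}\,\|v\|^2\le\sum_{t\in T}v_t^2\le\frac{2n}{p}\,\|v\|^2.
\]
\end{Lem}

\begin{proof}
Write $v_t=\sqrt{2/p}\,\|v\|\sin(2\pi kt/p+\psi)$. The upper bound follows at once. Since $p$ is an odd prime, the $p$ angles are equally spaced modulo $\pi$. So the $i$th smallest of their distances to $\pi\mathbb Z$ is at least $(i-1)\pi/(2p)$, and the $i$th smallest absolute sine is at least $(i-1)/p$. Finally, $2\sum_{i=1}^n(i-1)^2\ge(n^3-1)/4$.
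\end{proof}

For a word $w=k_1\dots k_p$, let $J(w)$ be the number of $t<p$ with $k_t\ne k_{t+1}$.

\begin{Lem}\label{Lswitch}
There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $0<b\le c_0$ and $\eta=b^3$, let $p>\max(2K,1/b)$ be prime, and suppose $p|\log r_k|\le c_0b^5$ for all $k$. Then the matrix $A_k$ defined by (\ref{coef}) has spectral radius $r_k$, and every word $w=k_1\dots k_p$ satisfies
\begin{equation}\label{penalty}
\|A_w\|\le\Big(\prod_{t=1}^pr_{k_t}\Big)\exp\Big(-c_0b^5\,\frac{J(w)}p+C_0b^6\Big).
\end{equation}
\end{Lem}

\begin{proof}
All implied constants below are absolute, and $c_0\le1/800$ is taken sufficiently small. Put $\gamma_k=p\log r_k$ and $\zeta=c_0b^5$, so that $|\gamma_k|\le\zeta\le\eta/800$.

\emph{Expansion of one block.} Run the recursion $y_t=\sum_{j=1}^pa_{j,k_t}y_{t-j}$ for $t=1,\dots,p$ from initial values $x_t=y_{t-p}$ with $\|x\|=1$. Up to reversing the coordinates, $A_w$ is the map $x\mapsto y=(y_1,\dots,y_p)'$. Let $D_k$ be the diagonal projection onto the positions $\{t:k_t=k\}$, and set
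\[
\Gamma=\sum_k\gamma_kD_k,\qquad Q=\sum_kD_k\Pi_k,\qquad\Delta=\|y-x\|.
\]
Note that $\|Qx\|^2=\sum_k\|D_k\Pi_kx\|^2\le1$. The vector $x^{(t)}=(y_1,\dots,y_{t-1},x_t,\dots,x_p)'$ satisfies $\|x^{(t)}-x\|\le\Delta$ and
\[
\frac2p\sum_{j=1}^p\cos\frac{2\pi jk}p\;y_{t-j}=(\Pi_kx^{(t)})_t.
\]
Since $r_k^j=1+O(\eta)$ for $j\le p$, the Cauchy--Schwarz inequality gives
\[
y_t=(1-\eta)e^{\gamma_{k_t}}x_t+\eta(\Pi_{k_t}x)_t+O\big(\eta(\eta+\Delta)p^{-1/2}\big).
\]
Hence $\|y-x-(\Gamma-\eta I+\eta Q)x\|=O(\eta^2+\eta\Delta)$. For small $\eta$ this first gives $\Delta=O(\eta)$, and then
\begin{equation}\label{block}
y=x+(\Gamma-\eta I+\eta Q)x+O(\eta^2)
\end{equation}
in norm. Using $\log\|y\|\le(\|y\|^2-1)/2$ and $x'Qx\le(1+\|Qx\|^2)/2$, we get
\begin{equation}\label{energy}
\log\|y\|\le x'\Gamma x-\frac\eta2\big(1-\|Qx\|^2\big)+O(\eta^2).
\end{equation}

\emph{The damping term.} Let $l$ be a most frequent letter of $w$, and let $sp$ be the number of positions holding other letters. Every $k\ne l$ is absent from at least $p/2$ positions. Put
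\[
v_k=\Pi_kx,\qquad v_0=x-\sum_{k=1}^Kv_k,\qquad d=\|x-v_l\|^2=1-\|v_l\|^2.
\]
We have $p^{-3}\le\eta$ and $\frac1{32}-\frac1{4p^3}\ge\frac1{50}$. So Lemma \ref{Lcos} gives
\begin{align*}
1-\|Qx\|^2&=\|v_0\|^2+\sum_{k=1}^K\|(I-D_k)v_k\|^2\\
&\ge\frac{s^3(1-d)}4+\frac d{50}-\frac\eta4\ \ge\ \frac{s^3+d}{100}-\frac\eta4.
\end{align*}

\emph{The growth term.} By the upper bound in Lemma \ref{Lcos}, $\|(I-D_l)x\|^2\le4s+2d$. Also $\gamma_l\le\sum_t\log r_{k_t}+2\zeta s$. Thus
\[
x'\Gamma x\le\gamma_l+2\zeta\|(I-D_l)x\|^2\le\sum_t\log r_{k_t}+10\zeta s+4\zeta d.
\]

Insert both estimates in (\ref{energy}). The terms in $d$ can be dropped because $4\zeta\le\eta/200$. Since $s^3\ge3b^2s-2b^3$, we are left with
\[
\log\|y\|-\sum_t\log r_{k_t}\le\Big(10c_0-\frac3{200}\Big)b^5s+O(b^6)\le-2c_0b^5s+O(b^6).
\]
Each switch involves a position not holding $l$, so $J(w)\le2sp$. This proves (\ref{penalty}).

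\emph{The spectral radius.} The factors $r_k^j$ in (\ref{coef}) multiply the eigenvalues of $A_k$ by $r_k$, so we may assume $r_k=1$. Take $w=k^p$. If $x$ is in the range of $\Pi_k$, induction on $t$ gives $y=x$ exactly. By (\ref{block}), the induced map on the quotient by this plane has norm at most $1-\eta+O(\eta^2)<1$. So $A_k^p$ has spectral radius one.
\end{proof}

\begin{Theo}\label{Tcon}
There is an absolute constant $C_1\ge1$ with the following property. Let $P$ be an irreducible $K\times K$ transition matrix, let $0<\tau<1$ and $L\ge\log(4/\tau)$, and let $q,r_1,\dots,r_K$ be positive numbers such that
\begin{enumerate}
\item[i.] $\pi_{kk}r_k^q\le1-\tau$ for all $k$,
\item[ii.] $|q\log r_k|\le L$ for all $k$,
\item[iii.] $q\ge C_1(K+L/\tau)L^6/\tau^5$.
\end{enumerate}
Then there is a $q$-stable HM-MAR($K,p$) model with $p\le q$ and transition matrix $P$ in which regime $k$ has spectral radius exactly $r_k$.
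\end{Theo}

\begin{proof}
Put $b=c_0\tau/(32C_0L)$ and $N=c_0qb^5/(2L)$. If $C_1$ is large enough, assumption iii gives $N/2\ge\max(2K,1/b)$. By Bertrand's postulate there is a prime $p$ with $N/2<p\le N\le q$. Then
\[
p|\log r_k|\le c_0b^5,\qquad \frac{qc_0b^5}p\ge2L,\qquad qC_0b^6\le\frac{\tau p}8,\qquad L\le\frac{\tau p}8.
\]
Use the coefficients (\ref{coef}) with $\eta=b^3$, and any intercepts and positive variances. By Lemma \ref{Lswitch}, every word of length $p$ satisfies
\[
\|A_w\|^q\le e^{\tau p/8}e^{-2LJ(w)}\prod_{t=1}^pr_{k_t}^q.
\]
Consider the matrix with diagonal entries $\pi_{ii}r_i^q$ and off-diagonal entries $\pi_{ij}r_j^qe^{-2L}$. Its row sums are at most $1-\tau+e^{-L}\le1-3\tau/4$. Bounding $r_{k_1}^q$ by $e^L$ and summing over the remaining letters, we find
\[
E[\|A_{Z_1\dots Z_p}\|^q\mid Z_0=i]\le e^{\tau p/8}e^L(1-3\tau/4)^{p-1}\le e^{-\tau p/4}<1.
\]
Lemma \ref{Lbasic}(ii) completes the proof.
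\end{proof}

\begin{Rem}
For $p=1$, $q$-stability is governed by the spectral radius of $P\operatorname{diag}(r_k^q)$, and (\ref{lambda}) bounds the row sums of this matrix when $q=2$. Theorem \ref{Tcon} shows that, for large $q$ and suitably chosen regimes of higher order, its off-diagonal entries can be discarded. By (\ref{trivial}), its diagonal entries never can.
\end{Rem}

\subsection{The largest number of moments}

\begin{Def}
For $R>1$, let $\kappa(P,R)$ be the supremum of the moment indices of all HM-MAR models, of any order, with transition matrix $P$ and $\min_kr_k\ge R$. For $0<\delta\le1$, let $\kappa_\delta(R)$ be the supremum of $\kappa(P,R)$ over all $K$ and all irreducible $P$ with $\delta(P)\ge\delta$.
\end{Def}

\begin{Theo}\label{Tindex}
Write $\ell=\log R$.
\begin{enumerate}
\item[i.] For every irreducible $P$,
\[
\lim_{R\downarrow1}\ell\,\kappa(P,R)=\log\frac1{\max_k\pi_{kk}},
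\]
where the limit is infinite if the diagonal of $P$ vanishes.
\item[ii.] Put $\Lambda=\log(1/(\delta\ell))$. There are absolute constants $c,C>0$ such that, whenever $\ell\le c$ and $\ell\Lambda^6\le c$,
\[
\Lambda-5\log\Lambda-C\le\ell\,\kappa_\delta(R)\le\Lambda+\log\Lambda+C.
\]
\end{enumerate}
In particular, for each fixed $\delta\in(0,1]$,
\[
\kappa_\delta(R)\sim\frac1{R-1}\log\frac1{R-1}\qquad\text{as }R\downarrow1.
\]
\end{Theo}

\begin{proof}
i. The upper bound is (\ref{trivial}). For the lower bound, fix $x>1$ with $x\max_k\pi_{kk}<1$, and take $r_k=R$ and $q=\ell^{-1}\log x$. Assumptions i and ii of Theorem \ref{Tcon} hold with $\tau$ and $L$ independent of $R$. Assumption iii holds once $\ell$ is small. Hence $\liminf\ell\,\kappa(P,R)\ge\log x$.

ii. Take any $q$-stable model in the class and put $x=q\ell$. Since $\ell\le1$, Theorem \ref{Tnec} gives
\[
e^x\le2\cdot10^5\,\delta^{-1}(1+x/\ell)\le2\cdot10^5\,e^{\Lambda}(1+x).
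\]
As $1+x\le2e^{x/2}$, this implies $x\le2\Lambda+O(1)$. Substituting back gives $x\le\Lambda+\log\Lambda+O(1)$.

For the lower bound, put $c_2=1/(128C_1)$ and $K=\lfloor c_2/(\ell\Lambda^5)\rfloor$. If $c$ is small, then $\Lambda$ is large and $2\Lambda\le c_2/(\ell\Lambda^5)$. In particular $K\ge2$. Let
\[
\pi_{ij}=\frac\delta K+(1-\delta)\mathbf 1_{\{j\equiv i+1\ (\mathrm{mod}\ K)\}},
\]
so that $\delta(P)=\delta$ and $\pi_{kk}=\delta/K$. Take $r_k=R$, $\tau=1/2$, $L=\Lambda$ and $q=\ell^{-1}\log(K/(2\delta))$. Then $\pi_{kk}r_k^q=1/2$ and
\[
q\ell=\Lambda-5\log\Lambda+O(1),
\]
which lies in $[\Lambda/2,\Lambda]$ if $c$ is small. Finally,
\[
32C_1(K+2\Lambda)\Lambda^6\le\frac{64C_1c_2\Lambda}{\ell}=\frac{\Lambda}{2\ell}\le q.
\]
So Theorem \ref{Tcon} applies, and $\kappa_\delta(R)\ge q$.
\end{proof}

\section{Examples}\label{Sex}

The first example shows that Theorem \ref{Tnec} does not extend to general vector autoregressions. In dimension $K$, let $A_k$ be $R$ times the projection onto the $k$th coordinate, and draw the regimes independently and uniformly. Only constant words give nonzero products, so
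\[
E\|A_{Z_1\dots Z_n}\|^q=K(R^q/K)^n.
\]
Thus any $R$ and $q$ are compatible once $K>R^q$.

The second example uses the familiar device of a vanishing matrix product. Let $K=p=2$, with regimes
\begin{equation}\label{pair}
Y_t=RY_{t-1}+\varepsilon_t\qquad\text{and}\qquad Y_t=RY_{t-1}-R^2Y_{t-2}+\varepsilon_t.
\end{equation}
Here $r_1=r_2=R$. Conjugation by $\operatorname{diag}(1,R)$ turns $A_k$ into $RB_k$, where
\[
B_1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad B_2=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.
\]
We have $B_1^2=B_1$, $B_2^3=-I$, $B_1B_2B_1=0$ and $B_1B_2^2B_1=-B_1$. So the products of $B_1$ and $B_2$ form a finite set, and a product vanishes if its word contains $121$.

For the alternating chain $\pi_{12}=\pi_{21}=1$, all moments are therefore bounded, whatever $R$ is. Hence the dependence on the chain cannot be removed from (\ref{introbound}). For independent regimes, the same example covers the range of $R$ left open by Theorem \ref{Tindex}.

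\begin{Theo}
There are absolute constants $c',C'>0$ such that, for every $R>1$, the supremum $\kappa_1(R)$ over MAR models satisfies
\[
c'\,\frac{\log(2+1/\log R)}{\log R}\le\kappa_1(R)\le C'\,\frac{\log(2+1/\log R)}{\log R}.
\]
\end{Theo}

\begin{proof}
For $\ell=\log R$ below an absolute constant $\ell_0$, this follows from Theorem \ref{Tindex}. Let $\ell\ge\ell_0$. For a $q$-stable model, Theorem \ref{Tnec} gives $e^{q\ell}\le2\cdot10^5(1+q\ell/\ell_0)$, so $q\ell$ is bounded by an absolute constant.

For the lower bound, give the regimes (\ref{pair}) equal weights. The probability that none of $n$ disjoint triples equals $121$ is $(7/8)^n$. Hence
\[
E\|A_{Z_1\dots Z_{3n}}\|^q\le C(R,q)\,(7R^{3q}/8)^n.
\]
By Lemma \ref{Lbasic}(ii), $\ell\,\kappa_1(R)\ge\frac13\log(8/7)$.
\end{proof}

\section{Summary and discussions}\label{Ssum}

We studied how far the tolerance of HM-MAR models for explosive regimes extends when the order is free. There are two obstructions. The chain may stay in one regime, which gives (\ref{trivial}). It may also stay among regimes whose roots agree to relative accuracy about $1/q$, which gives Theorem \ref{Tnec}.

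For $K$ equally likely independent regimes, the second obstruction is the stronger one when $q$ is a small multiple of $K$ or less. The first is attained up to a factor of two when $q$ exceeds a large multiple of $K\log^6K$. Balancing the two determines the largest moment index to first order as $R\downarrow1$.

We have not determined the coefficient of $\log\Lambda$ in Theorem \ref{Tindex}, for which our bounds are $-5$ and $1$. Nor have we shown that $\kappa_1(R)\log R$ converges as $R\to\infty$. The numerical constants were not optimized. The construction also uses large orders, and the corresponding extremal problem for fixed $p\ge2$ is left open.

\end{document}
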